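\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathcal E}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Inference Under an Unknown Adaptive Treatment Mechanism\\ Is Equivalent to Online Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of a treatment specific mean when treatment is assigned by an unknown mechanism that may change arbitrarily in response to past outcomes, subject only to positivity. The contexts may be arbitrarily dependent. We show that this problem is equivalent to online least squares regression, in the following sense. 1) Three runs of any online learner with regret $R_n$ relative to the outcome regression give an estimator that equals the target plus a martingale average plus a remainder of order $R_n/n$. The treatment mechanism is never modeled. 2) If $R_n=o(\sqrt n)$, we obtain confidence intervals of length $O(n^{-1/2})$. For binary outcomes, or given a consistent working variance, the variance of the leading term is asymptotically no larger than that of the oracle who knows the outcome regression and every assignment probability. 3) Conversely, a model that is convex or contains the constants admits a uniformly consistent estimator only if it admits a learner with sublinear regret. For models closed under Lipschitz recalibration, error $n^{-\kappa}$ and regret $n^{1-\kappa}$ imply each other up to a logarithmic factor, for every $0<\kappa\le1/2$. The reduction applies to super-learners, to highly adaptive lasso models for bandit logs and single time series, to continuous treatments, and to longitudinal regimes.
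\end{abstract}

\section{Introduction}

We consider units that arrive in sequence with a context, receive a treatment, and produce an outcome. The rule that assigns treatment is not recorded. It may be revised after every outcome, as when clinicians learn from earlier patients or a recommendation system is retrained. The contexts may also depend on the past. We ask when the treatment specific mean can be estimated from knowledge about the outcome regression $Q_0$ alone.

{\bf Inference from an outcome library:}
Wang, Zhang, Caffo, Lindquist and van der Laan \citep{W} introduce the meta-HAL super-learner, which applies the highly adaptive lasso (HAL) to the predictions of a library of estimators. Their aim is that a library with excess risk $o(n^{-1/2})$ should by itself give efficient or super-efficient estimators of target features. They list single time series among the directions for future work. Their bound on the bias rests on a smoothness condition for the regression of treatment on the fitted and true outcome regressions; related conditions are used in \citep{BKDB,LLC}. Without such a condition the bias is of first order (Section~\ref{sec:first}). Moreover, no estimator that is given only fitted nuisance functions and their error bounds can improve on the product of the two errors \citep{BKW,JS}.

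{\bf Balancing weights for independent data:}
A model for the treatment mechanism can be avoided by balancing a specified class of outcome regressions. This was done for sparse linear models in \citep{AIW}, for convex Donsker classes in \citep{HW}, and for general machine learning classes in \citep{GYCF,Gu}. These weights depend on the whole sequence of treatments. Their analysis uses that the outcome noise has mean zero given that sequence, which fails when later treatments respond to earlier outcomes.

{\bf Adaptively collected data:}
Nonparametric methods for adaptive data use known assignment probabilities \citep{Had,Bib,LM}, or estimates of them that satisfy a product rate condition \citep{LMal,KMY}. Probabilities that change arbitrarily cannot be estimated, since each governs only one observation. Online debiasing \citep{DMST,DJM,Kham} does not need them, but it is built for linear models. We know of no earlier method that attains the oracle variance for a general nonparametric outcome model under an arbitrary unknown adaptive mechanism.

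{\bf Online regression is sufficient:}
We run one copy of an online learner on the outcomes. Two further copies are run on pseudo-outcomes, pushed up and down by the current imbalance, and their disagreement determines the next weight. The bias is then bounded by the regret (Theorem~\ref{thm:main}), and the oracle variance is attained (Theorem~\ref{thm:inf}). The procedure makes one pass through the data and uses the learner only through its predictions. It needs no stationarity, mixing, or convergence of the mechanism.

{\bf Online regression is necessary:}
An estimator sees all the data at once, so it might be expected to succeed where sequential prediction fails. Theorem~\ref{thm:equiv} shows that it cannot. The obstruction is that future contexts can be chosen after the current outcome is seen, so that a randomized trial exactly imitates a confounded study.

{\bf Origin of the tools:}
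Reductions to online regression are known for contextual bandits \citep{FR} and multicalibration \citep{GJRR}, and ours is in their spirit. Predictable debiasing weights come from \citep{DMST}. Our lower bound is a sequential form of the construction of Robins and Ritov \citep{RR}. It uses the trees of \citep{Lit,RST}, which also characterize uniform laws of large numbers under adversarial sampling \citep{ABD}. The regret bound in Appendix~\ref{app:chain} is of a known type \citep{RS,GG} and is proved for completeness.

\subsection{Organization of article}
Sections~\ref{sec:model} and \ref{sec:est} define the problem and the estimator. Section~\ref{sec:lin} gives asymptotic linearity and efficiency, and Section~\ref{sec:equiv} gives the converse. Section~\ref{sec:ex} treats super-learners, HAL models, general interventions and longitudinal regimes. Section~\ref{sec:disc} is a discussion. The proofs are in the Appendix.

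\section{Statistical Model}\label{sec:model}

\subsection{Data and Target Feature}
For $t=1,\ldots,n$ we observe a context $W_t\in\mathcal W$, a treatment $A_t\in\{0,1\}$ and, if $A_t=1$, an outcome $Y_t\in[0,1]$. Let $\F_1\subset\F_2\subset\cdots$ be $\sigma$-fields such that $\F_t$ contains $W_t$ and all earlier observations. It may also contain unrecorded variables. For a known $\delta\in(0,1]$ and an unknown $Q_0:\mathcal W\to[0,1]$, we assume
\begin{equation}\label{model}
G_t\equiv P(A_t=1\mid\F_t)\ge\delta,\qquad E(Y_t\mid\F_t,A_t=1)=Q_0(W_t).
\end{equation}
Nothing else is assumed about the law of the data. A quantity with index $t$ is called \emph{predictable} if it is $\F_t$-measurable and known to the analyst. The letter $C$ denotes constants that may depend on $\delta$.

For predictable $b_t\in[-1,1]$, the target feature is
\[
\psi_n=\frac1n\sum_{t=1}^n b_tQ_0(W_t).
\]
With $b_t=1$ this is the treatment specific mean over the realized contexts, as in \citep{LMal}. Treatment effects and values of target policies are sums of such features over the arms.

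Let $\varepsilon_t=Y_t-Q_0(W_t)$, $\sigma_t^2=E(\varepsilon_t^2\mid\F_t,A_t=1)$ and $\alpha_t=b_t/G_t$. The \emph{oracle} is the augmented inverse probability weighted estimator that uses the true $Q_0$ and $G_t$. Its error is $M_n^*/n$, where the martingale $M_n^*$ and its conditional variance are
\[
M_n^*=\sum_t A_t\alpha_t\varepsilon_t,\qquad V_n^*=\sum_t b_t^2\sigma_t^2/G_t.
\]

\subsection{Online Learners}
An \emph{online learner} maps labeled pairs $(w_1,z_1),\ldots,(w_{t-1},z_{t-1})$ and a new context $w_t$ to a prediction $\hat z_t$. Labels and predictions lie in $[-1,2]$. Its regret relative to a function $f$ on a given sequence is
\[
\sum_t\big\{(\hat z_t-z_t)^2-(f(w_t)-z_t)^2\big\}.
\]
Regret $o(\sqrt n)$ is the sequential analogue of excess risk $o(n^{-1/2})$.

\subsection{Adjusting for Fitted Values Leaves a First Order Bias}\label{sec:first}
Consider independent observations with $W=(U,S)$, where $U$ is uniform on $[1/4,3/4]$ and $S$ is an independent random sign. Let $Q_0=U$ and $G=1/2+S/4$. Let the library be the single function $\hat Q=U+\epsilon S$, with $0<\epsilon\le1/8$. Its squared error is $\epsilon^2$.

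With probability $1-4\epsilon$ the value of $\hat Q$ lies in $[1/4+\epsilon,3/4-\epsilon]$. There $E(S\mid\hat Q)=0$ and $E(S\mid\hat Q,A=1)=1/2$. Elsewhere $\hat Q$ determines $S$. Hence
\[
E\,E(Y\mid A=1,\hat Q)-EQ_0(W)=-\epsilon(1-4\epsilon)/2,
\]
although the oracle ensemble $E(Y\mid A=1,\hat Q=\cdot)$ has bounded variation. To obtain a second order bias we therefore rerun the learner on new labels.

\section{Meta-Level Learning of the Weights}\label{sec:est}

\subsection{The Estimator}
Fix $\Lambda>0$ and put $K=1+1/\delta$. Choose predictable initial weights $a_t\in[-1/\delta,1/\delta]$ and working variances $s_t\in(0,1]$. The defaults are $a_t=0$ and $s_t=1/4$. Start three copies of the learner, named $0$, $+$ and $-$, and go through the data in time order.
\begin{enumerate}
\item Query the copies at $W_t$. Let $q_t$ be the prediction of copy $0$, truncated to $[0,1]$, and let $f_t^+,f_t^-$ be the other two predictions. Put
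\[
\bar f_t=(f_t^++f_t^-)/2,\qquad d_t=f_t^+-f_t^-.
\]
\item Define the weight
\begin{equation}\label{weight}
\gamma_t=\text{the point of }[-1/\delta,1/\delta]\text{ nearest to }a_t+\Lambda d_t/s_t.
\end{equation}
\item Read $A_t$ and form the imbalance $\xi_t=b_t-A_t\gamma_t$. Give copy $\pm$ the pair $(W_t,\,q_t\pm\xi_t/K)$. If $A_t=1$, give copy $0$ the pair $(W_t,Y_t)$.
\end{enumerate}
The labels lie in $[-1,2]$ because $|\xi_t|\le K$. The estimator is
\[
\hat\psi_n=\frac1n\sum_{t=1}^n\big\{b_t\bar f_t+A_t\gamma_t(Y_t-\bar f_t)\big\}.
\]
It can be computed after the study has ended, and it does not affect the assignments.

If the imbalance were correlated with the error $Q_0(W_t)-q_t$, then $Q_0$ would predict one of the two pseudo-outcomes better than $q_t$ does. A learner with small regret must find this gain too, and so the copies $+$ and $-$ move apart. Rule (\ref{weight}) then changes the weights in the direction that removes the gain, whatever $G_t$ may be.

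\subsection{Summary of Assumptions}
Let $\mathcal R_n$ be the largest of zero and the three realized regrets relative to $Q_0$. Besides (\ref{model}), we use only a number $R_n\ge1$ with
\begin{equation}\label{regret}
E\,\mathcal R_n\le R_n.
\end{equation}
Any worst-case regret bound for a class containing $Q_0$ gives (\ref{regret}). A bound relative to another $f:\mathcal W\to[0,1]$ gives it after adding $4E\sum_t|f-Q_0|(W_t)$.

\section{Asymptotic Linearity and Efficiency}\label{sec:lin}

Since $\gamma_t$ is predictable, $M_n=\sum_tA_t\gamma_t\varepsilon_t$ is a martingale. Its conditional variance is $V_n=\sum_tG_t\gamma_t^2\sigma_t^2$.

\begin{theorem}\label{thm:main}
Assume (\ref{model}) and (\ref{regret}). Then $n(\hat\psi_n-\psi_n)=M_n-B_n$, where
\begin{equation}\label{bias}
E|B_n|\le\delta^{-2}\,(2R_n+n/\Lambda).
\end{equation}
Moreover, there is a random va\-ri\-able $Z_n$ with $E|Z_n|\le C(\Lambda R_n+\sqrt{n\Lambda})$ such that
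\begin{equation}\label{pyth}
\sum_tG_ts_t\big\{(\gamma_t-a_t)^2+(\gamma_t-\alpha_t)^2\big\}\le\sum_tG_ts_t(\alpha_t-a_t)^2+Z_n.
\end{equation}
\end{theorem}

With $\Lambda=n$ the remainder is $O_P(R_n/n)$. With a smaller $\Lambda$, inequality (\ref{pyth}) says that the weights behave like a projection of the unknown oracle weights. Both properties can be had when $R_n=o(\sqrt n)$, by choosing $\Lambda$ so that
\begin{equation}\label{rates}
\Lambda/\sqrt n\to\infty,\qquad \Lambda R_n/n\to0.
\end{equation}
For example, $\Lambda=\sqrt n\log n$ serves whenever $R_n=o(\sqrt n/\log n)$. In the next theorem $\delta$ is fixed and the law of the data may change with $n$, so the conclusions are uniform.

\begin{theorem}\label{thm:inf}
Assume (\ref{model}), (\ref{regret}) and (\ref{rates}).
\begin{enumerate}
\item[(a)] {\bf Coverage.} Let $U_n=n+\frac14\sum_tA_t\gamma_t^2$. For every $\tau\in(0,1)$,
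\[
\liminf_n P\Big(|\hat\psi_n-\psi_n|\le n^{-1}\sqrt{U_n\log\{U_n/(n\tau^2)\}}\Big)\ge1-\tau .
\]
\item[(b)] {\bf Oracle variance.} If $a_t=0$ and $\sum_tE|s_t-\sigma_t^2|=o(n)$, then
\[
E\,(V_n-V_n^*)_+=o(n).
\]
For binary outcomes the condition on $s_t$ holds with $s_t=q_t(1-q_t)+1/n$.
\item[(c)] {\bf Normality.} Let $\hat V_n=\sum_tA_t\gamma_t^2(Y_t-q_t)^2$, and let $N$ be an independent standard normal variable. If $V_n\le nv+o_P(n)$ for a constant $v>0$, then
\[
\sqrt n(\hat\psi_n-\psi_n)+(v-\hat V_n/n)_+^{1/2}N\ \Rightarrow\ N(0,v).
\]
With the default $a_t$ and $s_t$, one can always take $v=1/(4\delta)$. If $V_n/n\to v$ in probability, the added term vanishes and the Wald interval based on $\hat V_n$ is asymptotically exact.
\item[(d)] {\bf Equivalence with the oracle.} If $s_t=1/4$ and $\sum_tE(a_t-\alpha_t)^2=o(n)$, then
\[
\hat\psi_n-\psi_n=M_n^*/n+o_P(n^{-1/2}).
\]
\end{enumerate}
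\end{theorem}

Parts (a) and (b), and the first display of (c), need no stability of the mechanism. Part (d) shows that an estimate of the mechanism that is consistent at any rate yields the usual influence curve.

{\bf Super-efficiency from a coordinate-transformation:}
Suppose that $Q_0$ is a function of fixed transformed coordinates $W_t^r$, and that the procedure uses only the reduced data. By iterated expectations, (\ref{model}) also holds for the filtration generated by the reduced data. The theorems then apply with $G_t$ and $\sigma_t^2$ computed in that filtration. This is the type of variance reduction sought in \citep{W}.

{\bf Nonlinear features:}
For $n^{-1}\sum_t\varphi(Q_0(W_t))$ with $|\varphi'|\le1$ and $\varphi''$ bounded, take $b_t=\varphi'(q_t)$ and add $n^{-1}\sum_t\{\varphi(q_t)-b_tq_t\}$ to the estimator. By Taylor's theorem and (\ref{hbound}) below, the additional remainder has mean absolute value $O(R_n/n)$.

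\section{Equivalence with Online Regression}\label{sec:equiv}

Let $\Q$ be a nonempty class of functions $\mathcal W\to[0,1]$. To set measurability aside, we take $\mathcal W$ countable in this section. Let $b_t=1$ and define
\[
\Err_n(\Q)=\inf_{\tilde\psi}\ \sup\ E|\tilde\psi-\psi_n|.
\]
The infimum is over all estimators based on the complete data. The supremum is over all laws that satisfy (\ref{model}) with $Q_0\in\Q$. Let $\Reg_n(\Q)$ be the infimum over online learners of the largest regret, taken over $f\in\Q$ and all sequences of length at most $n$.

We call $\Q$ \emph{closed under recalibration} if $g\circ f\in\Q$ for all $f\in\Q$ and all $1$-Lipschitz $g:[0,1]\to[0,1]$. The $1$-Lipschitz functions on any metric space form such a class. So do the $1$-Lipschitz ensembles of functions drawn from any given classes.

\begin{theorem}\label{thm:equiv}
Fix $0<\delta\le1/4$.
\begin{enumerate}
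\item[(a)] Every class satisfies $\Err_n\le C(n^{-1/2}+\Reg_n/n)$. For all $1\le m\le n$ there is a class with $\Reg_n\le20m$ and $\Err_n\ge m/(16n)$.
\item[(b)] If $\Q$ is convex, or contains all constants in $[0,1]$, then
\[
\Err_n\to0\quad\Longleftrightarrow\quad\Reg_n=o(n).
\]
\item[(c)] If $\Q$ is closed under recalibration and $0<\kappa\le1/2$, then
\[
\Reg_n=O(n^{1-\kappa})\ \Longrightarrow\ \Err_n=O(n^{-\kappa})\ \Longrightarrow\ \Reg_n=O\big(n^{1-\kappa}(\log n)^{3/2}\big).
\]
\end{enumerate}
\end{theorem}

Part (a) shows that the dependence on regret in (\ref{bias}) cannot be improved. Part (c) shows that the reduction loses almost nothing. If any estimator attains the rate $n^{-\kappa}$ over a closed model, then the estimator of Section~\ref{sec:est} with a suitable learner attains it up to a logarithmic factor.

The lower bound uses a hidden sign that shifts both the assignment probability and the outcome regression, and that is revealed by the next context. The same observed law arises in a trial with a fair coin and a constant regression, in which the sign is drawn after the outcome. The construction can be repeated for as long as the class can keep a learner uncertain about the next sign.

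\section{Examples and Extensions}\label{sec:ex}

\subsection{Super-Learners}
The squared loss on $[-1,2]$ is $1/18$-exp-concave. Hence the exponentially weighted average of $J$ online learners has, on every sequence, regret at most $18\log J$ above that of the best of them \citep[Section 3.3]{CBL}. Theorem~\ref{thm:inf} therefore applies to this super-learner when $\log J=o(\sqrt n)$ and one member of the library has worst-case regret $o(\sqrt n)$ relative to $Q_0$. We need not know which member it is.

The reduction costs three runs of the library. For example, a linear model with $p$ bounded features and bounded coefficients has a learner with regret $O(p\log(pn))$ that uses $O(p^2)$ operations per observation \citep[Section 11.8]{CBL}.

\subsection{Entropy Classes and the Highly Adaptive Lasso}
\begin{corollary}\label{cor:ent}
Assume (\ref{model}) with $Q_0\in\Q$. Let $H\ge1$ be nonincreasing with $\int_0^1\sqrt{H(\eta)}\,d\eta<\infty$. Suppose that $\Q$ has $\eta$-nets of size at most $e^{H(\eta)}$ in one of the following norms:
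\begin{enumerate}
\item[(i)] the supremum norm;
\item[(ii)] the $L^2(\nu)$ norm, where $\nu$ is a known $\F_1$-measurable probability measure such that, for a fixed $c$ and all measurable $u\ge0$,
\[
E\Big\{\sum_tu(W_t)\,\Big|\,\nu\Big\}\le cn\int u\,d\nu .
\]
\end{enumerate}
Then some learner satisfies (\ref{regret}) with $R_n=o(\sqrt n)$, and Theorem~\ref{thm:inf} applies for a suitable $\Lambda$.
\end{corollary}

Case (i) allows arbitrary contexts. Case (ii) covers two common designs.
\begin{itemize}
\item In a contextual bandit with exogenous contexts, we may condition on all the contexts, place them in $\F_1$, and let $\nu$ be their empirical measure.
\item In a single time series with feedback, it suffices that the marginal laws of the $W_t$ have densities at most $c$ with respect to a known $\nu$. No mixing is needed.
\end{itemize}

Now take the model of \citep{W} with a fixed coordinate-transformation ${\bf Q}:\mathcal W\to[0,1]^J$. Thus $Q_0=Q^r\circ{\bf Q}$, where $Q^r$ is cadlag with bounded sectional variation norm. Such $Q^r$ lie in a multiple of the closed symmetric convex hull of the orthant indicators. The indicators have $L^2(\nu)$ covering numbers $O(\eta^{-2J})$, uniformly in $\nu$. By \citep[Theorem 2.6.9]{VW} we can take $H(\eta)=O(\eta^{-2J/(J+1)})$.

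So Theorem~\ref{thm:inf} holds for this model in both designs and for every fixed $J$, with no undersmoothing condition and no smoothness of the treatment mechanism. Some condition on the contexts is needed. Thresholds on an interval have linear minimax regret, so Theorem~\ref{thm:equiv}(b) rules out uniform consistency when the contexts are unrestricted.

\subsection{General Treatments}
Let $X_t$ be the pair of context and treatment, in any measurable space. Let $G_t$ now denote the unknown law of $X_t$ given $\F_t$, and assume $E(Y_t\mid\F_t,X_t)=Q_0(X_t)$. Let $\pi_t$ be a predictable probability measure with $\alpha_t=d\pi_t/dG_t\le1/\delta$. The target is $\psi_n=n^{-1}\sum_t\int Q_0\,d\pi_t$.

Run copy $0$ on all $(X_t,Y_t)$, and run two pairs of copies $\pm$, indexed by $i=1,2$. Their current predictions define functions $q_t,\bar f_t^i,d_t^i$. Formula (\ref{weight}), with $a_t=0$ and a predictable function $s_t$, defines $\gamma_t^i$. At time $t$, independently draw $\tilde X_t\sim\pi_t$ and a uniformly random ordering $(i_t,j_t)$ of the two pairs. Update pair $i_t$ at $X_t$ with imbalance $-\gamma_t^{i_t}(X_t)$, and pair $j_t$ at $\tilde X_t$ with imbalance $1$. Put
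\[
\hat\psi_n=\frac1n\sum_t\Big[\int q_t\,d\pi_t+(\bar f_t^{j_t}-q_t)(\tilde X_t)+\gamma_t^{i_t}(X_t)\{Y_t-\bar f_t^{i_t}(X_t)\}\Big].
\]

\begin{theorem}\label{thm:gen}
If (\ref{regret}) holds for the five copies, then
\[
E\Big|n(\hat\psi_n-\psi_n)-\sum_t\gamma_t^{i_t}(X_t)\{Y_t-Q_0(X_t)\}\Big|\le C(R_n+n/\Lambda)
\]
and
\[
E\sum_ts_t(X_t)\gamma_t^{i_t}(X_t)^2\le E\sum_ts_t(X_t)\alpha_t(X_t)^2+C\Lambda R_n.
\]
\end{theorem}

\subsection{Longitudinal Regimes}
Let unit $t$ pass through stages $k=1,\ldots,T$ before unit $t+1$ arrives. Its history at stage $k$ is $W_{t,k}$, and $A_{t,k}$ indicates that it then follows the regime of interest. Stage $k$ is \emph{reached} if all earlier indicators of that unit equal one. Assume that (\ref{model}) holds at each reached stage, with regression $Q_k(W_{t,k})$ and outcome $Q_{k+1}(W_{t,k+1})$, where $Q_{T+1}(W_{t,T+1})$ means $Y_t$. The target is the g-computation formula $\psi_n=n^{-1}\sum_tQ_1(W_{t,1})$.

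Run three copies at each stage, on the units that reach it. Take $b_{t,1}=1$ and $b_{t,k+1}=\delta\gamma_{t,k}$. Copy $0$ at stage $k$ receives the label $q_{t,k+1}$. With $q_{t,T+1}=\bar f_{t,T+1}=Y_t$, put
\[
\hat\psi_n=\frac1n\sum_t\Big\{\bar f_{t,1}+\sum_k\omega_{t,k}(\bar f_{t,k+1}-\bar f_{t,k})\Big\},
\]
where $\omega_{t,k}=\delta^{1-k}A_{t,k}\gamma_{t,k}$ at reached stages and $\omega_{t,k}=0$ otherwise.

\begin{theorem}\label{thm:long}
If (\ref{regret}) holds for the $3T$ copies, then
\[
E\Big|n(\hat\psi_n-\psi_n)-\sum_{t,k}\omega_{t,k}\{Q_{k+1}(W_{t,k+1})-Q_k(W_{t,k})\}\Big|\le C_{\delta,T}(R_n+n/\Lambda).
\]
\end{theorem}

The double sum is a martingale with bounded increments. Root-$n$ estimation thus needs no model for any of the $T$ treatment mechanisms. We do not claim the oracle variance here.

\section{Discussion}\label{sec:disc}
Under positivity, the difficulty of estimating a treatment specific mean with an unknown adaptive mechanism is governed by the online learnability of the outcome regression. The $n^{-1/4}$ rule envisaged in \citep{W} holds once excess risk is replaced by average regret, and it then holds for dependent data as well.

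The results have limits. The regret bound must hold for the pseudo-outcomes, which asks more of a learner than a rate under correct specification. The learners in Corollary~\ref{cor:ent} are built from nets and are not computationally efficient, although the reduction is. Positivity excludes deterministic assignment rules. When $V_n/n$ does not stabilize, our intervals are either conservative or randomized. Finally, we do not know whether the logarithm in Theorem~\ref{thm:equiv}(c) can be removed, or whether that part extends to all convex models.

\appendix
\section{Proofs for Asymptotic Linearity and Efficiency}

We begin with two deterministic facts.

\begin{lemma}\label{lem:pair}
Two copies receive the pairs $(w_t,q_t\pm\xi_t/K)$, and each has regret at most $\mathcal R$ relative to $Q_0$. Put
\[
h_t=Q_0(w_t)-q_t,\qquad \rho=\tfrac K2\Big(\mathcal R+\sum_th_t^2\Big),\qquad B=\sum_t\xi_t\{Q_0(w_t)-\bar f_t\}.
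\]
Then
\[
|B|\le\rho+\tfrac12\sum_t\xi_td_t,\qquad \tfrac K4\sum_td_t^2\le2\rho+\sum_t\xi_td_t.
\]
\end{lemma}
\begin{proof}
Let $u_t^\pm=f_t^\pm-q_t$. The regret of copy $\pm$ is
\[
\sum_t\big\{(u_t^\pm\mp\xi_t/K)^2-(h_t\mp\xi_t/K)^2\big\}
=\sum_t\big\{(u_t^\pm)^2-h_t^2\pm\tfrac2K\xi_t(h_t-u_t^\pm)\big\}.
\]
Since $h_t-u_t^\pm=Q_0(w_t)-\bar f_t\mp d_t/2$, this gives
\[
\pm B+\tfrac K2\sum_t(u_t^\pm)^2\le\rho+\tfrac12\sum_t\xi_td_t.
\]
Dropping the squares proves the first claim. For the second, add the two inequalities and use $d_t^2\le2(u_t^+)^2+2(u_t^-)^2$.
\end{proof}

Next, $\gamma_t$ is the projection of $a_t+\Lambda d_t/s_t$ onto an interval that contains $\alpha_t$. Hence $(\alpha_t-\gamma_t)(a_t+\Lambda d_t/s_t-\gamma_t)\le0$, which is the same as
\begin{equation}\label{proj}
2\Lambda(\alpha_t-\gamma_t)d_t\le s_t\big\{(\alpha_t-a_t)^2-(\gamma_t-a_t)^2-(\gamma_t-\alpha_t)^2\big\}.
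\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:main}:}
Let $B_n$, $h_t$ and $\rho$ be as in Lemma~\ref{lem:pair}, with $\mathcal R=\mathcal R_n$. Substituting $Y_t=Q_0(W_t)+\varepsilon_t$ gives $n(\hat\psi_n-\psi_n)=M_n-B_n$.

Truncation can only reduce the loss of copy $0$, so $\sum_tA_t(h_t^2+2h_t\varepsilon_t)\le\mathcal R_n$. Taking expectations and using (\ref{model}),
\begin{equation}\label{hbound}
E\sum_th_t^2\le R_n/\delta,\qquad\text{and hence}\qquad E\rho\le K^2R_n/2\le2R_n/\delta^2.
\end{equation}

Write $\xi_t=G_t(\alpha_t-\gamma_t)+(G_t-A_t)\gamma_t$, and let $L_n=\sum_t(G_t-A_t)\gamma_td_t$. This is a martingale, since $\gamma_t$ and $d_t$ are predictable. By (\ref{proj}),
\begin{equation}\label{key}
\sum_t\xi_td_t\le L_n+\frac1{2\Lambda}\sum_tG_ts_t\big\{(\alpha_t-a_t)^2-(\gamma_t-a_t)^2-(\gamma_t-\alpha_t)^2\big\}.
\end{equation}
In particular $E\sum_t\xi_td_t\le2n/(\delta^2\Lambda)$. The first claim of Lemma~\ref{lem:pair} and (\ref{hbound}) now give (\ref{bias}).

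The same claim shows that $0\le2\rho+\sum_t\xi_td_t$. With (\ref{key}), this proves (\ref{pyth}) for $Z_n=2\Lambda(2\rho+L_n)$. By the second claim,
\[
EL_n^2\le\delta^{-2}E\sum_td_t^2\le C(R_n+n/\Lambda).
\]
Since $R_n\ge1$, the bound on $E|Z_n|$ follows. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:inf}:}
By (\ref{rates}), $R_n=o(\sqrt n)$ and $\Lambda=o(n)$. Thus $E|B_n|=o(\sqrt n)$ and $E|Z_n|=o(n)$. By (\ref{hbound}), also $E\sum_t|h_t|=o(n)$.

(a) Given $\F_t$ and $A_t$, the variable $A_t\gamma_t\varepsilon_t$ has mean zero and lies in an interval of length $A_t|\gamma_t|$. Hoeffding's lemma gives $E\exp\{\lambda M_n-\lambda^2(U_n-n)/2\}\le1$ for all $\lambda$. As in Robbins's method of mixtures, we integrate over $\lambda\sim N(0,1/n)$ and obtain
\[
E\big[(n/U_n)^{1/2}\exp\{M_n^2/(2U_n)\}\big]\le1.
\]
So for any $\tau'\in(\tau,1)$ we have $M_n^2\le U_n\log\{U_n/(n\tau'^2)\}$ with probability at least $1-\tau'$. Since $1\le U_n/n\le C$, replacing $\tau'$ by $\tau$ increases the square root of this bound by at least a fixed multiple of $\sqrt n$. This absorbs $B_n$ with probability tending to one. Now let $\tau'\downarrow\tau$.

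(b) For $a_t=0$, (\ref{pyth}) gives
\begin{equation}\label{var}
\sum_tG_ts_t\gamma_t^2\le\sum_ts_tb_t^2/G_t+Z_n.
\end{equation}
Replacing $s_t$ by $\sigma_t^2$ changes each side by at most $\delta^{-2}\sum_t|s_t-\sigma_t^2|$. For binary outcomes, the stated choice has $|s_t-\sigma_t^2|\le|h_t|+1/n$.

(c) We have $|(Y_t-q_t)^2-\varepsilon_t^2|\le2|h_t|$, and $\sum_tA_t\gamma_t^2\varepsilon_t^2-V_n$ is a martingale with bounded increments. Hence $\hat V_n-V_n=o_P(n)$. Write $N=n^{-1/2}\sum_{i\le n}N_i$ with independent standard normal $N_i$. Extend $M_n/\sqrt n$ by the $n$ increments $n^{-1/2}(v-\hat V_n/n)_+^{1/2}N_i$. The extended martingale satisfies the Lindeberg condition, and its conditional variance $V_n/n+(v-\hat V_n/n)_+$ tends to the constant $v$ in probability. The martingale central limit theorem \citep[Section 3.2]{HH} gives the limit. For the defaults, $\sigma_t^2\le s_t=1/4$, so (\ref{var}) gives $V_n\le n/(4\delta)+Z_n$.

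(d) By (\ref{pyth}), $E(M_n-M_n^*)^2\le\frac14E\sum_tG_t(\gamma_t-\alpha_t)^2=o(n)$. $\Box$

\section{Construction of Online Learners}\label{app:chain}

An \emph{expert} is a rule $e$ that computes $e_t\in[0,1]$ from $w_1,\ldots,w_t$. The next lemma combines chaining \citep{RS,GG} with defensive forecasting \citep{VTS}.

\begin{lemma}\label{lem:chain}
Let $\eta_j=2^{-j}\eta_0$ and $1\le H_0\le\cdots\le H_L$. Let $\E_j$ be a nonempty set of experts with $\log|\E_j|\le H_j$. There is a learner with the following property. For every sequence of length at most $n$, every $f:\mathcal W\to[0,1]$ and all $e^j\in\E_j$, its regret relative to $f$ is at most an absolute constant times
\[
H_0+n\eta_0^2D_0+\sum_{j=1}^L\eta_j\sqrt{nH_j}\,(1+D_{j-1}+D_j)+n\eta_L\sqrt{D_L},
\]
where $D_j=\sum_t\{e_t^j-f(w_t)\}^2/(n\eta_j^2)$.
\end{lemma}
\begin{proof}
Put $r_t=z_t-\hat z_t\in[-3,3]$. Let $\mathcal U_0$ be the family of sequences $e_t-\hat z_t$, indexed by $e\in\E_0$. For $j\ge1$, let $\mathcal U_j$ be the family $e_t-e'_t$, indexed by $(e,e')\in\E_j\times\E_{j-1}$. Take $\lambda_0=1/18$ and $\lambda_j=\sqrt{H_j/n}/\eta_j$, and define
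\[
\Phi_t=\sum_{j=0}^L\frac1{\lambda_j}\log\sum_{u\in\mathcal U_j}\exp\sum_{i\le t}\big(\lambda_jr_iu_i-\tfrac92\lambda_j^2u_i^2\big).
\]
For a fixed candidate prediction $\hat z_t$, regard $\Phi_t$ as a convex function $\phi(r)$ of $r=r_t$. Concavity of the logarithm and $\cosh x\le e^{x^2/2}$ give $\phi(3)+\phi(-3)\le2\Phi_{t-1}$. Hence $\Phi_t\le\Phi_{t-1}+r_t\ell(\hat z_t)$, where $\ell=\{\phi(3)-\phi(-3)\}/6$ is continuous in $\hat z_t$.

The learner predicts the smallest zero of $\ell$ in $[-1,2]$. If there is none, it predicts $2$ when $\ell>0$ and $-1$ when $\ell<0$. Then $r_t\ell(\hat z_t)\le0$ for every label, so $\Phi_t\le\Phi_0\le\sum_j2H_j/\lambda_j$. For $u^0=e^0-\hat z$ and $u^j=e^j-e^{j-1}$, it follows that
\begin{equation}\label{pot}
\sum_{j=0}^L\sum_t\big\{r_tu_t^j-\tfrac92\lambda_j(u_t^j)^2\big\}\le\sum_{j=0}^L2H_j/\lambda_j.
\end{equation}

The regret equals $\sum_t\{2r_t(f(w_t)-\hat z_t)-(f(w_t)-\hat z_t)^2\}$. We have $f-\hat z=\sum_ju^j+(f-e^L)$ and $(f-\hat z)^2\ge\frac12(u^0)^2-(f-e^0)^2$. So the regret is at most
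\[
2\sum_t\big\{r_tu_t^0-\tfrac14(u_t^0)^2\big\}+2\sum_{j\ge1}\sum_tr_tu_t^j+n\eta_0^2D_0+6n\eta_L\sqrt{D_L}.
\]
Now apply (\ref{pot}), with $\sum_t(u_t^j)^2\le8n\eta_j^2(D_{j-1}+D_j)$ for $j\ge1$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:ent}:}
Let $\E_j$ be an $\eta_j$-net, and choose $L$ with $\eta_L\le1/n$. For the net elements closest to $Q_0$ we have $ED_j\le\max(1,c)$, even when the sum in $D_j$ runs over all $n$ contexts. Lemma~\ref{lem:chain} therefore bounds the three regrets simultaneously, and we can take
\[
R_n=O\Big(H(\eta_0)+n\eta_0^2+\sqrt n\int_0^{\eta_0}\sqrt{H(\eta)}\,d\eta\Big).
\]
Integrability and monotonicity give $\eta^2H(\eta)\to0$. So $R_n=o(\sqrt n)$ if $n^{1/4}\eta_0\to0$ slowly enough. $\Box$

\section{Proofs for the Equivalence Theorem}

A \emph{tree of depth $m$} assigns to each path $\theta\in\{-1,1\}^m$ contexts $w_1(\theta),\ldots,w_m(\theta)$, where $w_t(\theta)$ depends only on $\theta_1,\ldots,\theta_{t-1}$.

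\begin{lemma}\label{lem:low}
Let $\delta\le1/4$, $m\le n$, $u_+,u_-\in[0,1]$ and $u_0=(3u_++u_-)/4$. Suppose that a tree of depth $m$ and functions $f_\theta,f_0\in\Q$ satisfy
\[
|f_\theta(w_t(\theta))-u_{\theta_t}|\le\eta,\qquad|f_0(w_t(\theta))-u_0|\le\eta\qquad\text{for all }\theta,t.
\]
If $m<n$, suppose also that all these functions equal $u_0$ at some context $w_*$. Then
\[
\Err_n\ge\frac{m|u_+-u_-|}{8n}-(n+1)\eta.
\]
\end{lemma}
\begin{proof}
First let $\eta=0$. We describe two experiments. In both, $W_t=w_t(\theta)$ for $t\le m$. For $t>m$ both use the context $w_*$, a fair coin for treatment, and Bernoulli$(u_0)$ outcomes.

In the first experiment, draw $\theta$ uniformly and set $Q_0=f_\theta$. For $t\le m$, let $G_t=1/2+\theta_t/4$ and let the outcomes be binary. Given $\theta$, this law satisfies (\ref{model}). Under the mixture, the triples $(\theta_t,A_t,A_tY_t)$, $t\le m$, are independent and identically distributed, with
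\[
P(A_t=1)=1/2,\qquad P(Y_t=1\mid A_t=1)=u_0.
\]

In the second experiment, set $Q_0=f_0$, toss a fair coin for $A_t$, and draw $Y_t$ from Bernoulli$(u_0)$. Only then draw $\theta_t$, from its conditional law given $(A_t,A_tY_t)$ in the first experiment. This law satisfies (\ref{model}), because $\theta_t$ first enters $\F_{t+1}$. The triples have the same law as before, and so do the observed data.

The expected targets differ by $(m/n)|u_0-(u_++u_-)/2|=m|u_+-u_-|/(4n)$. An estimator has the same expectation in both experiments. Its mean absolute error is therefore at least half this difference in one of them.

For $\eta>0$, run the same experiments with the actual values of $f_\theta$ and $f_0$ as outcome means. Each joint law of $\theta$ and the data changes by at most $n\eta$ in total variation, and each target changes by at most $\eta$. Estimators can be truncated to $[0,1]$, so each risk changes by at most $(n+1)\eta$.
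\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:equiv}(a):}
The upper bound is Theorem~\ref{thm:main} with $\Lambda=n$, together with $EM_n^2\le n/(4\delta^2)$. It also proves the implications from regret to error in (b) and (c).

For the lower bound let $\mathcal W=\{0,1,\ldots,m\}$. Let $\Q$ consist of the constant $5/8$ and all $f$ with $f(0)=5/8$ and $f(i)\in\{1/4,3/4\}$ for $i\ge1$. Exponential weights give $\Reg_n\le18\log(2^m+1)\le20m$. Lemma~\ref{lem:low}, with $w_t(\theta)=t$ and $w_*=0$, gives $\Err_n\ge m/(16n)$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:equiv}(b):}
A class \emph{$\epsilon$-shatters} a tree if there are levels $c_t(\theta)$, depending only on $\theta_1,\ldots,\theta_{t-1}$, and members $f_\theta$ such that
\[
\theta_t\{f_\theta(w_t(\theta))-c_t(\theta)\}\ge\epsilon\qquad\text{for all }\theta,t.
\]
We use two known facts.
\begin{itemize}
\item If for each $\epsilon>0$ the $\epsilon$-shattered trees have bounded depth, then $\Reg_n=o(n)$ \citep{RST,RS}.
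\item A sufficiently deep tree whose nodes carry a fixed number of colors has a monochromatic subtree of any prescribed depth \citep{ALMM}. Here a subtree is embedded so as to preserve left and right descendants, and so it inherits shattering.
\end{itemize}
Suppose that $\Reg_n$ is not $o(n)$. Then for some $\epsilon$ the class $\epsilon$-shatters arbitrarily deep trees. We extract approximate thresholds by the argument of Shelah and Hodges, as used in \citep{ALMM}.

Pick $f_1\in\Q$, and color each node $w$ by the multiple of $\epsilon$ nearest to $f_1(w)$. Pass to a monochromatic subtree, with color $y$, root $w_1$ and level $c$ at the root. If $y\le c$, keep the right subtree and the functions with $f(w_1)\ge c+\epsilon$. Otherwise keep the left subtree and the functions with $f(w_1)\le c-\epsilon$. The kept functions shatter the kept tree, and $|f(w_1)-f_1(w)|\ge\epsilon/2$ for all kept $f$ and $w$. Repeating this step with what was kept gives arbitrarily long sequences $(f_i,w_i)$ with
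\[
|f_j(w_i)-f_i(w_j)|\ge\epsilon/2\qquad(i<j).
\]

Fix $n$ and $\eta>0$. Color each pair $i<j$ by the two values above, rounded to accuracy $\eta$. Ramsey's theorem gives a subsequence, renumbered $1,\ldots,2^{n+1}-1$, and numbers $u_\pm\in[0,1]$ with
\[
|f_j(w_i)-u_+|\le\eta,\qquad|f_i(w_j)-u_-|\le\eta\qquad(i<j).
\]
In particular $|u_+-u_-|\ge\epsilon/2-2\eta$. Arrange the contexts with even index in a binary search tree of depth $n$, and place the functions with odd index at its leaves. Take as $f_0$ the constant $u_0$ or, in the convex case, $(f_1+3f_{2^{n+1}-1})/4$. Lemma~\ref{lem:low} applies with $m=n$. Letting $\eta\to0$ gives $\Err_n\ge\epsilon/16$ for every $n$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:equiv}(c):}
Suppose that $\Err_m\le C_0m^{-\kappa}$ for all $m$. Constants in this proof may depend on $C_0$ and $\kappa$.

\emph{Step 1: a bound on depth.}
For $\mathcal V\subset\Q$, let $\dim_\epsilon(\mathcal V)$ be the largest depth of a tree for which there are $f_\theta\in\mathcal V$ with $f_\theta(w_t(\theta))=1/2+\epsilon\theta_t$ exactly. Put $\dim_\epsilon(\emptyset)=-1$. A closed class contains the constants. So if such a tree has depth $m\ge1$, then Lemma~\ref{lem:low} gives $\Err_m\ge\epsilon/4$. Therefore
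\begin{equation}\label{dim}
\dim_\epsilon(\Q)\le(4C_0/\epsilon)^{1/\kappa}.
\end{equation}

\emph{Step 2: sign rules.}
We claim that there are at most $(n+1)^{\dim_\epsilon(\Q)}$ rules, each computing a sign $\zeta_t$ from $w_1,\ldots,w_t$, with the following property. For every $f\in\Q$ and every sequence of at most $n$ contexts, one of the rules satisfies
\begin{equation}\label{track}
f(w_t)\ne1/2-\epsilon\zeta_t\qquad\text{for all }t.
\end{equation}
We follow \citep{Lit,BPS}. A rule maintains a set $\mathcal V$, initially $\Q$. At time $t$ it forms $\mathcal V^\pm=\{f\in\mathcal V:f(w_t)=1/2\pm\epsilon\}$. Its default sign is one whose set has the larger dimension. If $\mathcal V\neq\emptyset$, the other set has dimension less than $\dim_\epsilon(\mathcal V)$, since otherwise two trees could be joined at $w_t$.

A rule is specified by a set of at most $\dim_\epsilon(\Q)$ exceptional times. At an exceptional time it outputs the sign opposite to the default and replaces $\mathcal V$ by the corresponding subset. At other times it outputs the default and keeps $\mathcal V$. Given $f$, declare a time exceptional when the default would violate (\ref{track}). Then $f$ stays in $\mathcal V$, and each exception lowers the dimension. This proves the claim.

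\emph{Step 3: from signs to experts.}
Let $\chi$ be the odd function of period $12$ with $\chi(x)=\min(x,1,6-x)$ on $[0,6]$. For integers $l\ge3$ and $k\in\{0,\ldots,11\}$, put
\[
g_{l,k}(x)=1/2+2^{-l}\chi(2^lx-k).
\]
These maps are $1$-Lipschitz, so $g_{l,k}\circ f\in\Q$ for all $f\in\Q$.

Fix $i\ge3$. An expert is specified by one sign rule $\zeta^{l,k}$ at scale $2^{-l}$ for each $3\le l\le i$ and each $k$. At time $t$ it outputs a point $x\in[0,1]$ with
\begin{equation}\label{admissible}
g_{l,k}(x)\ne1/2-2^{-l}\zeta_t^{l,k}\qquad\text{for all }l\le i\text{ and all }k.
\end{equation}
It outputs $0$ if there is no such point.

Any two solutions $x<x'$ of (\ref{admissible}) satisfy $x'-x<4\cdot2^{-i}$. Otherwise, choose $3\le l\le i$ with $4\le2^l(x'-x)\le8$, and let $k'$ be the integer nearest to $2^l(x+x')/2$. Then $2^lx'-k'$ and $k'-2^lx$ lie in $[3/2,9/2]$, where $\chi=1$. For $k\equiv k'$ modulo $12$, the map $g_{l,k}$ thus takes both values $1/2\pm2^{-l}$ on $\{x,x'\}$. One of these values is excluded by (\ref{admissible}), a contradiction.

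Given $f$ and the contexts, choose the rules that satisfy (\ref{track}) for the functions $g_{l,k}\circ f$. Then $f(w_t)$ solves (\ref{admissible}), so the expert is within $4\cdot2^{-i}$ of $f(w_t)$ at all times. By (\ref{dim}), the logarithm of the number of experts is at most $C2^{i/\kappa}\log(n+1)$.

\emph{Step 4: chaining.}
Apply Lemma~\ref{lem:chain} with dyadic $\eta_0\asymp n^{-\kappa/2}$ and $\eta_L\asymp n^{-\kappa}$. By Step 3 we can take $H_j=C\eta_j^{-1/\kappa}\log(n+1)$ and $D_j\le1$. Then $H_0=O(\sqrt n\log n)$ and $n\eta_0^2+n\eta_L=O(n^{1-\kappa})$. Since $\kappa\le1/2$, each of the $O(\log n)$ remaining terms is at most
\[
C\eta_L^{1-1/(2\kappa)}\sqrt{n\log(n+1)}=O\big(n^{1-\kappa}\sqrt{\log n}\big).
\]
This gives $\Reg_n=O(n^{1-\kappa}(\log n)^{3/2})$. $\Box$

\section{Proofs for the Extensions}

\noindent{\bf Proof of Theorem \ref{thm:gen}:}
Put $h_t=Q_0-q_t$, now a function. The regret bound for copy $0$ gives $E\sum_t\int h_t^2\,dG_t\le R_n$, and hence $E\sum_t\int h_t^2\,d\pi_t\le R_n/\delta$. Let $B^i$ and $\rho^i$ be the quantities of Lemma~\ref{lem:pair} for pair $i$. Then $E\rho^i\le CR_n$. Direct substitution gives
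\[
n(\hat\psi_n-\psi_n)=\sum_t\gamma_t^{i_t}(X_t)\{Y_t-Q_0(X_t)\}+\sum_t\Big\{h_t(\tilde X_t)-\int h_t\,d\pi_t\Big\}-B^1-B^2.
\]
The second sum is a martingale with second moment at most $R_n/\delta$.

For pair $i$, the product of imbalance and disagreement at time $t$ has conditional mean $\frac12\int(\alpha_t-\gamma_t^i)d_t^i\,dG_t$ given $\F_t$. Lemma~\ref{lem:pair} and (\ref{proj}) therefore give
\[
0\le E|B^i|\le CR_n+\frac1{8\Lambda}E\sum_t\int s_t\{\alpha_t^2-(\gamma_t^i)^2\}\,dG_t.
\]
The second inequality proves the first claim. The two outer terms, averaged over $i$, prove the second claim, since $i_t$ is uniform and independent of $X_t$ given $\F_t$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:long}:}
Sums at stage $k$ run over the units that reach it. Put $h_{t,k}=Q_k(W_{t,k})-q_{t,k}$ and $S_k=\sum_th_{t,k}^2$, so that $S_{T+1}=0$. Let $\varepsilon_{t,k}=Q_{k+1}(W_{t,k+1})-Q_k(W_{t,k})$. When $A_{t,k}=1$, the excess loss of $q_{t,k}$ is
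\[
h_{t,k}^2+2h_{t,k}(\varepsilon_{t,k}-h_{t,k+1})\ge\tfrac12h_{t,k}^2+2h_{t,k}\varepsilon_{t,k}-2h_{t,k+1}^2.
\]
Taking expectations gives $\frac\delta2ES_k\le R_n+2ES_{k+1}$. By backward induction, $ES_k\le C_{\delta,T}R_n$.

Let $B_k=\sum_t\xi_{t,k}\{Q_k(W_{t,k})-\bar f_{t,k}\}$. The proof of (\ref{bias}), with the bound on $ES_k$ in place of (\ref{hbound}), gives $E|B_k|\le C_{\delta,T}(R_n+n/\Lambda)$. With $\omega_{t,0}=1$, we have $\omega_{t,k-1}-\omega_{t,k}=\delta^{1-k}\xi_{t,k}$ at reached stages, and this difference is zero at the others. Summation by parts yields
\[
n(\hat\psi_n-\psi_n)=\sum_{t,k}\omega_{t,k}\varepsilon_{t,k}-\sum_k\delta^{1-k}B_k,
\]
which completes the proof. $\Box$

\end{document}
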